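# The Price of Settling Up in Dynamic Revenue Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange that shares revenue dynamically pays the seller's opportunity cost on every impression it sells. From time to time it also settles up, so that the seller has received a fixed fraction of all revenue so far. Balseiro, Lin, Mirrokni, Paes Leme and Zuo considered two extremes: one settlement after all $T$ auctions, and a settlement after each auction. We ask what a settlement costs the exchange.

We answer this for i.i.d. bids and costs with known, smooth and nondegenerate distributions, when both the cost and the share guarantees bind. A calendar of interim settlements lowers the optimal profit by $\kappa\ln(1/q)$, where $\kappa$ is an explicit market constant and $q$ is the probability that a Brownian bridge is nonnegative on the settlement dates. The error is bounded uniformly over calendars, and vanishes as the dates move away from the ends of the horizon. Thus $n$ equal billing cycles cost $\kappa\ln n$ in the limit. One unscheduled settlement, called at a uniform time in the first half of the horizon with $h\le T/\ln^2T$ auctions of notice, costs $\kappa\min\{\frac16\ln T,\frac14\ln(T/h)\}+O(1)$.

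## 1 Introduction

An ad exchange makes two promises to a publisher. It pays at least the declared opportunity cost of the impressions it sells, and it keeps at most a fraction $\alpha$ of the revenue. Balseiro et al. [3] showed that the exchange gains from balancing these promises across auctions. When they are checked only at the end, the REFUND policy of [3] is within $O(\sqrt T)$ of optimal.

The same paper describes a stricter contract that arises in practice. Costs are paid impression by impression, and the share must hold on every prefix of the auctions. Its two policies for this contract, PREFIX and HYBRID, have no profit guarantee. In the experiments of [3], they obtain less than half of the profit lift of REFUND.

The two contracts differ in when the parties settle up. A settlement matters because it is irreversible: money handed over to restore the share cannot be used to pay later costs. This suggests a question about the contract itself. How much should the exchange charge for settling monthly rather than yearly? Does the position of the dates matter? What if a date is not known in advance?

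### 1.1 Our Results and Techniques

All results are for the i.i.d. model of [3], with constant or random costs, under Assumption 2.1. That assumption asks that both promises bind and that the distributions be smooth and nondegenerate. The market enters the leading terms through one constant $\kappa$.

**Scheduled Settlements.** A set $A$ of interim dates costs $\kappa\ln(1/q(A))$, where $q(A)$ is the probability that a Brownian bridge is nonnegative on $A$. The error is $O(N^{-1/200})$, where $N$ is the distance from $A$ to the ends of the horizon. The number and spacing of the dates are arbitrary. For large $N$, an optimal exchange owes almost nothing on these dates. It bears their cost through its reserve prices.

**Unscheduled Settlements.** One settlement called without notice, at a uniform time in the first half of the horizon, costs $\frac\kappa6\ln T+O(1)$. Notice of up to $T^{1/3}$ auctions saves only $O(1)$. We determine the cost for every notice period up to $T/\ln^2T$.

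**Comparative Statics.** One scheduled date far from both ends costs $\kappa\ln2+o(1)$, wherever it is. Twelve equal cycles cost $\kappa\ln12+o(1)$. The prefix contract of [3] costs $\kappa\ln T+O(1)$, whereas PREFIX loses $\Omega(T)$.

**Techniques.** We replace the settlement constraints by a penalty that becomes softer away from the ends of the horizon. It is soft enough for the errors of a Gaussian approximation to be summable, and sharp enough to preserve $q(A)$. A coupling of two reserve policies on the same bids then handles the last auctions, where the Gaussian approximation fails.

### 1.2 Related Work

**Revenue Sharing.** Gomes and Mirrokni [11] and Niazadeh et al. [16] study static schemes. Our model, its Lagrangian relaxation and the prefix contract come from [3].

**Logarithmic Regret.** Lueker [15], Jasin [12] and Bray [6] prove logarithmic bounds for problems with a terminal resource constraint. Our policy contains Jasin's correction, which spreads the current imbalance over the remaining periods. Wang and Wang [19] show that re-solving is within $O(1)$ of optimal in dynamic pricing, and that the single-product gap to the fluid bound has order $\ln T$. Bounds of this precision cannot detect a cost such as $\kappa\ln12$. Gnedin and Seksenbayev [10] obtain a convergent constant term in a different problem, the online selection of increasing subsequences.

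**Constraints on Every Prefix.** Kumar and Kleinberg [14] and Ao et al. [1] study replenishable budgets that must stay nonnegative at all times. The latter obtain regret $O(\sqrt T)$ in general and $O(\ln^2T)$ for discrete distributions, using safety buffers. We know of no earlier work that prices a general calendar or a notice period.

**Tools.** For diffusions, the link between quadratic control costs and logarithms of probabilities is classical (Fleming [8], Boué and Dupuis [4]). Ata and Gurvich [2] bound optimality gaps by expanding a diffusion value function. Lindeberg replacement with a smoothed maximum appears in Chatterjee [7]. The insensitivity of bridge probabilities to barriers of order $t^{1/2-\delta}$ is familiar from Bramson [5]. We need a version that is uniform over calendars.

## 2 Preliminaries

**Setting.** Items $t=1,\dots,T$ arrive in order. Item $t$ has cost $c_t\in[0,1]$ and two highest bids $0\le b^{\mathsf s}_t\le b^{\mathsf f}_t\le1$. Costs and bid pairs are independent of each other and i.i.d. over time, with known distributions. As in [3], costs are reported truthfully.

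The exchange sees $c_t$ and all earlier costs and bids, and runs a second price auction with reserve $r_t\in[0,1]$. The revenue and the cost incurred are
$$x_t=\mathbf 1\{b_t^{\mathsf f}\ge r_t\}\max(r_t,b_t^{\mathsf s}),\qquad k_t=\mathbf 1\{b_t^{\mathsf f}\ge r_t\}c_t.$$
Put $Z_t=k_t-(1-\alpha)x_t$, where $\alpha\in(0,1)$. The *balance* is $S_t=Z_1+\dots+Z_t$. We write $s^\pm=\max(\pm s,0)$.

**Contracts.** A *calendar* is a set $A\subseteq\{1,\dots,T-1\}$. The payments $p_t$ to the seller must satisfy, almost surely,
$$p_t\ge k_t\ \text{ for all }t,\qquad \sum_{t\le a}\big(p_t-(1-\alpha)x_t\big)\ge0\ \text{ for all }a\in A\cup\{T\}.$$
Let $J(A)$ be the optimal expected profit $\mathbb E\sum_t(x_t-p_t)$.

The constraints force $\sum_t(p_t-k_t)\ge S_a^-$ for each $a\in A\cup\{T\}$. It is therefore optimal to pay costs as they arise and to top up only when required. The interim top-ups then total $L=\max_{a\in A}S_a^-$, with $L=0$ if $A=\emptyset$. The final top-up is $(S_T+L)^-$.

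The value $J^M=J(\emptyset)$ is that of the multi period model of [3] with a closing refund. In both cases the least payout is $\max\{\sum k_t,(1-\alpha)\sum x_t\}$. The calendar $\{1,\dots,T-1\}$ is the prefix contract.

**Lagrangian relaxation.** Define
$$\Pi_\mu(r,c)=\mathbb E[x-k+\mu Z\mid r,c],\qquad \phi(\mu)=\mathbb E_c\max_r\Pi_\mu(r,c).$$
Then $T\phi$ is the dual function of [3].

**Assumption 2.1.**

1. *The function $\phi$ has a minimizer $\mu^*\in(0,1)$.*
2. *The functions $\Pr(b^{\mathsf f}\ge r)$ and $\mathbb E[x\mid r]$ are $C^3$ on $[0,1]$.*
3. *There is $\eta>0$ such that, for every cost $c$ in the support, $\Pi_{\mu^*}(\cdot,c)$ has a maximizer $\rho=\rho(c)$ with*
$$\Pi_{\mu^*}(\rho,c)-\Pi_{\mu^*}(r,c)\ge\eta(r-\rho)^2\ \text{ for all }r,\qquad \Pr(b^{\mathsf s}\le\rho-\eta,\ b^{\mathsf f}\ge\rho+\eta)\ge\eta.$$
4. *Under the reserves $\rho$, the variance $\sigma^2$ of $Z$ is positive.*

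The first condition describes the intermediate regime of [3], in which both promises bind. All four hold, for example, with two independent uniform bidders, $c=1/2$ and $\alpha=1/4$. In that case $\rho=(1+\sqrt{17})/8$.

Appendix A.1 shows that $\phi''(\mu^*)>0$. The market constant is
$$\kappa=\sigma^2/\phi''(\mu^*).$$
Constants $C$, and those in $O(\cdot)$, depend only on $\alpha$ and the distributions.

**Regret.** Let $l(r,c)=\Pi_{\mu^*}(\rho(c),c)-\Pi_{\mu^*}(r,c)$ and $z(r,c)=\mathbb E[Z\mid r,c]$. A reserve rule $r(\cdot)$ has *loss* $\ell=\mathbb E\,l(r(c),c)$ and *drift* $d=\mathbb E\,z(r(c),c)$. Write $\ell_t,d_t$ for the rule used in period $t$. For randomized policies we condition on the random seed.

The conditional mean of $x_t-k_t$ is $\phi(\mu^*)-\ell_t-\mu^*d_t$. With minimal payments, the *regret* $T\phi(\mu^*)-\mathbb E[\text{profit}]$ therefore equals
$$\mathbb E\Big[\sum_t\ell_t+\mu^*S_T+L+(S_T+L)^-\Big].$$

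In Section 6 and the proofs, we measure $Z,S,L,z$ in units of $\sigma$, and losses and regret in units of $\kappa$. The regret becomes
$$\mathrm{Reg}=\mathbb E\Big[\sum_t\ell_t+\lambda_0L+\omega(S_T+L)\Big],\qquad \omega(s)=\lambda_1s^++\lambda_0s^-,\tag{1}$$
where $\lambda_0=(1-\mu^*)\sigma/\kappa$ and $\lambda_1=\mu^*\sigma/\kappa$. In these units let $v(c)=z_r/l_{rr}$, with both derivatives evaluated at $(\rho(c),c)$. The *tilt* $u$ is the rule $\rho+uv$. It has drift about $u$ and loss about $u^2/2$.

## 3 Scheduled Settlements

Let $\beta$ be a standard Brownian bridge on $[0,T]$ with $\beta_0=\beta_T=0$, and let
$$q(A)=\Pr(\beta_a\ge0\text{ for all }a\in A).$$

**Theorem 3.1.** *Under Assumption 2.1 the following hold.*

*(a) There is a constant $w_\infty$ such that*
$$J^M=T\phi(\mu^*)-\frac\kappa2\ln T-w_\infty+O(T^{-1/200}).$$

*(b) For every $T$ and every nonempty calendar $A$, with $N=\min_{a\in A}\min(a,T-a)$,*
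$$\Big|J^M-J(A)-\kappa\ln\frac1{q(A)}\Big|\le CN^{-1/200}.$$

*(c) If $N\ge C$, every policy within $\varepsilon$ of $J(A)$ has $\mathbb EL\le C(\varepsilon+N^{-1/200})$.*

The intuition comes from (1). The exchange wants the balance to be nonnegative on $A$ and near zero at the end, and it pays quadratically for steering. For a Brownian motion, the cheapest way to force an event is to imitate the process conditioned on that event. The cost is minus the logarithm of its probability. Forcing the endpoint gives $\frac12\ln T$, and forcing the signs gives $\ln(1/q(A))$. We have not optimized the exponent $1/200$.

## 4 Unscheduled Settlements

Now let $\nu$ be uniform on $\{1,\dots,\lfloor T/2\rfloor\}$ and independent of the auctions. The exchange learns $\nu$ only at the end of period $\nu$. It must then settle at $\nu+h$ and at $T$. The notice period $h$ is known from the start. Let $J^h$ be the optimal expected profit.

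**Theorem 4.1.** *Under Assumption 2.1, uniformly over integers $0\le h\le T/\ln^2T$,*
$$J^M-J^h=\kappa\min\Big\{\frac16\ln T,\ \frac14\ln\frac Th\Big\}+O(1)$$
*as $T\to\infty$. For $h=0$ the second term in the minimum is infinite.*

Informally, a deficit of size $R$ costs about $\min(R,R^2/h)$ if the settlement is called. The exchange can either pay it or steer it away during the notice period. Left alone, the deficit lasts about $R^2$ periods, so it is caught with probability about $R^2/T$. Deficits larger than $R=\max\{T^{1/3},(Th)^{1/4}\}$ are therefore worth preventing, and preventing them costs $\kappa\ln(\sqrt T/R)$.

## 5 Comparative Analysis

We first compare calendars through their prices $\mathcal P(A)=\kappa\ln(1/q(A))$.

**Proposition 5.1.** *The function $\mathcal P$ is nondecreasing, submodular and invariant under time reversal. Every single date has price $\kappa\ln2$. The calendar that cuts the horizon into $n$ equal cycles has price $\kappa\ln n$.*

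So no additional date raises the price by more than $\kappa\ln2$. For $n\ge2$ dividing $T$, Theorem 3.1 shows that $n$ equal cycles cost
$$\kappa\ln n+O\big((n/T)^{1/200}\big).$$
Taking $n=T$, the prefix contract has value $T\phi(\mu^*)-\frac{3\kappa}2\ln T+O(1)$. By Theorem 4.1, one settlement without notice costs as much as about $T^{1/6}$ equally spaced ones.

We next compare with the policies of [3], run with the multiplier $\mu^*$.

**Proposition 5.2.** *Under Assumption 2.1, PREFIX has regret $\Omega(T)$. Every policy that always uses the reserves $\rho$ has regret $\Omega(\sqrt T)$. This includes REFUND and, when the cost is constant, HYBRID.*

In this model, the linear loss of PREFIX is thus due to the policy and is not forced by the contract.

## 6 A Near-Optimal Revenue Sharing Scheme

Fix $N\le T/2$ and a possibly empty calendar $A\subseteq[N,T-N]$. Put
$$\delta=0.01,\qquad\theta=\tfrac12-2\delta,\qquad\gamma=\tfrac12-3\delta,$$
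$$T'=T-N,\qquad n_t=T-t,\qquad m_t=\max\{N,\min(t,T-t)\}.$$
For a path $y$ with $y_0=0$, define two soft penalties
$$G^\pm(y)=\ln\Big(1+\sum_{a\in A}\exp\big(\pm m_a^\delta-y_a/m_a^\theta\big)\Big).$$

The *innovations* of the path are $\zeta_t=y_t-y_{t-1}n_t/n_{t-1}$, so that
$$y_a/n_a=\sum_{t\le a}\zeta_t/n_t.\tag{2}$$
The innovations of $\beta$ are independent centered normals with variances $n_t/n_{t-1}$. Those of $S$ are $\zeta_t=Z_t+S_{t-1}/n_{t-1}$.

For a penalty $G$, let
$$V_t(\zeta_1,\dots,\zeta_t)=-\ln\mathbb E\big[e^{-G(\beta)}\ \big|\ \text{the first $t$ innovations of $\beta$ are }\zeta_1,\dots,\zeta_t\big].$$
We evaluate $V_t$ at the innovations of $S$, and write $F_t(\zeta)=V_t(\zeta_1,\dots,\zeta_{t-1},\zeta)$.

Finally, let $W_n(s)$ be the infimum of $\mathbb E[\sum_{t\le n}\ell_t+\omega(s+S_n)]$ over $n$-period policies. This function does not depend on the calendar. It is Lipschitz in $s$, uniformly in $n$, because $\omega$ is.

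---

**ALGORITHM 1:** Bridge policy, with $G=G^+$

1. In periods $t\le T'$, use the tilt $u_t=-S_{t-1}/n_{t-1}-F_t'(0)$.
2. In the last $N$ periods, use a policy within $1/N$ of $W_N(S_{T'})$.
3. As an exception, if $|S_t|>n_t^{1-\gamma}$ at some $t\le T'$, use tilt $0$ in all later periods.
4. Pay the cost of each item sold, and make the least required top-up on each date in $A\cup\{T\}$.

---

**Theorem 6.1.** *Under Assumption 2.1, if $N\ge C$, Algorithm 1 is feasible and earns at least $J(A)-CN^{-1/200}$.*

We make no claim about its running time, and we have not tested it on bid data.

## A Proof of Results

Besides the Azuma–Hoeffding inequality, we use three standard results.

- **FKG** [13]. If a density satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then increasing functions are nonnegatively correlated under it. This covers the bridge at finitely many times, also after conditioning some coordinates to be nonnegative.
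- **Prékopa** [17]. Marginals of log-concave functions are log-concave.
- **Freedman** [9]. Let a martingale start at $0$, with increments bounded by $b$ and total conditional variance at most $V$. It exceeds $y$ with probability at most $\exp(-y^2/(2V+2by))$.

We write $\mathcal Df=\frac12(f''-f'^2)$.

### A.1 One-Period Estimates

We begin in the original units. By Assumption 2.1, $\rho(c)\in[\eta,1-\eta]$ and $l_{rr}(\rho,c)\ge2\eta$. Every maximizer of $\Pi_\mu(\cdot,c)$ lies within $O(|\mu-\mu^*|)$ of $\rho(c)$. The implicit function and envelope theorems give
$$0=\phi'(\mu^*)=\mathbb E\,z(\rho(c),c),\qquad\phi''(\mu^*)=\mathbb E[z_r^2/l_{rr}].$$

Under $\rho$, the variable $Z$ has mean zero and positive variance, so $\Pr(Z>0)>0$. Hence, for some $\eta'\in(0,\eta/2]$, the set
$$\mathcal C=\{c:\rho(c)+2\eta'\le c/(1-\alpha)\}$$
has positive probability. For $c\in\mathcal C$ and any bids, $Z$ is nonincreasing in the reserve near $\rho(c)$. Its slope is $-(1-\alpha)$ on the event in Assumption 2.1(3). Thus $z_r<0$ on $\mathcal C$, and $\phi''(\mu^*)>0$.

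Now pass to normalized units. With $Q=l_{rr}(\rho(c),c)$, we have $\mathbb E[Qv^2]=1$.

**Lemma A.1.** *There is $u_0\in(0,1/2]$ such that the following hold for every rule $r(\cdot)$, with $\xi=r(c)-\rho(c)$.*

*(i) $\mathbb E\xi^2+d^2+(\mathbb EZ^2-1)^2\le C\ell$.*

*(ii) $\ell+pd\ge-p^2/2-C|p|^3$ for all real $p$.*

*(iii) Let $|u|\le u_0$. Mark with a prime the rule $r+uv$, clipped to $[0,1]$ and run on the same bids. Then*
$$\ell'-\ell=ud+\tfrac12u^2+O(|u|\ell+|u|^3),$$
$$d'-d=u+O(|u|\sqrt\ell+u^2),\qquad\mathbb E(Z'-Z)^2\le C|u|.$$

*(iv) Let $\epsilon\le u_0$. If $|f'(0)|\le\epsilon$, $|f''(0)|\le\epsilon^2$ and $f''$ is $\epsilon^3$-Lipschitz, then*
$$\ell+\mathbb Ef(Z)\ge f(0)+\mathcal Df(0)-C\epsilon^3.$$
*The tilt $-f'(0)$ attains equality up to $O(\epsilon^3)$.*

*Proof.* Moving the reserve by $e$ changes $Z$ by $O(|e|)$ unless the top bid lies between the two reserves. That event has probability $O(|e|)$. Together with quadratic growth of $l$, this gives (i) and the last claim of (iii).

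For (ii), consider $l(r,c)+p(z(r,c)-z(\rho,c))$. It is nonnegative unless $|\xi|\le C|p|$. In that case it equals
$$\tfrac12Q\xi^2+pQv\xi+O(|p|^3)\ge-\tfrac12p^2Qv^2-C|p|^3.$$
Average over $c$.

For (iii), note that $v\,l_r(r,c)=z(r,c)-z(\rho,c)+O(\xi^2)$. Taylor's theorem gives
$$l(r',c)-l(r,c)=u\big(z(r,c)-z(\rho,c)\big)+\tfrac12u^2Qv^2+O(|u|\xi^2+|u|^3),$$
$$z(r',c)-z(r,c)=uQv^2+O(|u\xi|+u^2).$$
Clipping occurs only when $|\xi|\ge\eta/2$, and then both estimates are trivial. Average over $c$. In particular, the tilt $u$ has
$$\ell=\tfrac12u^2+O(|u|^3),\qquad d=u+O(u^2),\qquad\mathbb EZ^2=1+O(|u|).\tag{3}$$

For (iv), expand $f$ to second order. By (i), $|f''(0)(\mathbb EZ^2-1)|\le\epsilon\ell+C\epsilon^3$. Apply (ii) with $p=f'(0)/(1-\epsilon)$. The equality case follows from (3). ∎

We take $u_0$ small enough that $d/u\in[1/2,2]$ for every nonzero tilt with $|u|\le u_0$.

### A.2 Bridge Estimates and Proof of Proposition 5.1

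*Proof of Proposition 5.1.* Monotonicity is clear. The symmetries of the bridge give time reversal and the price of one date.

For $A\subseteq B$, FKG under the conditioning on $A$ gives
$$\Pr(\beta_t\ge0\mid\beta\ge0\text{ on }B)\ge\Pr(\beta_t\ge0\mid\beta\ge0\text{ on }A).$$
This is submodularity.

For equal cycles we use the classical cyclic argument [18]. The $n$ increments are exchangeable and sum to zero. Almost surely, exactly one cyclic shift has all partial sums nonnegative, namely the one starting at the minimum. Hence $q=1/n$. ∎

In particular, $q(A)\ge1/T$ for every calendar. In the rest of A.2 and in A.3 we use the notation of Section 6. Until the last paragraph of A.3, we assume $N\ge N_0$ for a large constant $N_0$.

**Lemma A.2.** *For $G\in\{G^+,G^-,G^+/2\}$, we have $\mathbb Ee^{-G(\beta)}=q(A)(1+O(N^{-\delta}))$.*

*Proof.* We may assume $A\neq\emptyset$. Let $\bar t=\min(t,T-t)$, and let $\mathbb E_A$ denote expectation given that $\beta\ge0$ on $A$. We first show that
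$$\mathbb E_A\beta_t\le C\sqrt{\bar t}.\tag{4}$$

Take a finite set $D\subset(0,T)$ containing $A\cup\{t\}$, and let $\varepsilon>0$. Consider the law of $(\beta+\varepsilon)|_D$ conditioned to be nonnegative. Its density with respect to the law of $\beta|_D$ under $\mathbb E_A$ is proportional to
$$\mathbf 1\{y\ge0\}\exp\Big(\frac{\varepsilon y_{\min D}}{\min D}+\frac{\varepsilon y_{\max D}}{T-\max D}\Big).$$
This is increasing, so by FKG the new law has at least as large a mean at $t$.

Let $D$ increase to a dense set. By the reflection principle, the density at $t$ becomes proportional to
$$e^{-y^2/2\varsigma}\sinh(\varepsilon y/t)\sinh(\varepsilon y/(T-t)),\qquad y>0,$$
where $\varsigma=t(T-t)/T$. As $\varepsilon\to0$, its mean tends to $\sqrt{8\varsigma/\pi}$. This proves (4).

Next define the concave sequence $f_t=\min\{\bar tN^{-1/2-\delta},\bar t^{\,1/2-\delta}\}$. On $A$ it equals $m_a^{\theta+\delta}$. Put
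$$q_\lambda=\Pr(\beta+\lambda f\ge0\text{ on }A).$$
For paths vanishing at $0$ and $T$, summation by parts gives
$$\langle f,y\rangle:=\sum_t(f_t-f_{t-1})(y_t-y_{t-1})=\sum_t(2f_t-f_{t-1}-f_{t+1})y_t,$$
and the last coefficients are nonnegative. By (4) and $f_t\le\sqrt{\bar t}$,
$$\mathbb E_A\langle f,\beta\rangle+\langle f,f\rangle\le C\langle f,\sqrt{\bar t}\,\rangle\le C\sum_{j\ge1}\max(j,N)^{-1/2-\delta}j^{-1/2}\le CN^{-\delta}.$$
Translating the Gaussian density and applying Jensen's inequality, we get
$$q_{-2}=q_0\,\mathbb E_Ae^{-2\langle f,\beta\rangle-2\langle f,f\rangle}\ge q_0e^{-CN^{-\delta}}.$$
By Prékopa, $q_\lambda$ is log-concave in $\lambda$. Hence $q_\lambda\le q_0e^{C\lambda N^{-\delta}}$ for $\lambda\ge0$.

If $\beta\ge2f$ on $A$, then $G\le\sum_{a\in A}e^{-m_a^\delta}=O(N^{-\delta})$. This gives the lower bound in the lemma.

If $\beta_a<-jf_a$ for some $a\in A$ and $j\ge2$, then $G\ge(j-1)N^\delta/2$. Therefore
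$$\mathbb Ee^{-G}\le q_2+\sum_{j\ge2}q_{j+1}e^{-(j-1)N^\delta/2}\le q_0(1+CN^{-\delta}).\qquad∎$$

### A.3 Proof of Theorems 3.1 and 6.1

Put
$$\Gamma=\tfrac12\ln(T/N)+\ln(1/q(A)),\qquad\epsilon_t=m_t^{-\gamma}.$$
For $t\le T'$ we have $1/n_t\le\epsilon_t^2$. Moreover,
$$\sum_{t\le T'}\epsilon_t^3=O(N^{1-3\gamma}),\qquad\sum_{t\le T'}\frac1{2n_t}=\tfrac12\ln(T/N)+O(1/N).$$

**Step 1 (smoothness).** Let $G$ be one of the penalties in Lemma A.2. By (2), for $a\ge t$ the derivative of $y_a/m_a^\theta$ in $\zeta_t$ is $n_a/(n_tm_a^\theta)$. This is at most $m_t^{-\theta}$. Indeed, the bound is clear if $m_a\ge m_t$. Otherwise $m_a=n_a$, and $n_a^{1-\theta}/n_t\le n_t^{-\theta}\le m_t^{-\theta}$.

It follows that $|\partial_{\zeta_t}^je^{-G}|\le Cm_t^{-j\theta}e^{-G}$ for $j\le3$. These bounds survive integration over the later innovations, so
$$\|F_t^{(j)}\|_\infty\le Cm_t^{-j\theta}\le C\epsilon_t^j,\qquad j=1,2,3.\tag{5}$$
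We have $e^{-V_{t-1}}=\mathbb Ee^{-F_t(\zeta)}$ for a centered normal $\zeta$ of variance $1-1/n_{t-1}$. Taylor expansion gives
$$V_{t-1}=F_t(0)+\mathcal DF_t(0)+O(\epsilon_t^3).\tag{6}$$
Also $V_t\ge0$ and $V_{T'}=G(S)$. By Lemma A.2, $V_0=\ln(1/q(A))+O(N^{-\delta})$.

**Step 2 (upper bound).** We show that Algorithm 1 satisfies
$$\mathrm{Reg}\le\Gamma+\sup_{|s|\le N^{1-\gamma}}\Big(W_N(s)-\frac{s^2}{2N}\Big)+O(N^{-\delta}).\tag{7}$$

Let $\tau$ be the first $t\le T'$ with $|S_t|>n_t^{1-\gamma}$, or $\infty$ if there is none. Let $\bar\tau=\min(\tau,T')$. Fix $t\le\bar\tau$ and condition on the past. Write $y=S_{t-1}/n_{t-1}$, so $|y|\le\epsilon_t$. Write $F,F',F''$ for the values of $F_t$ and its derivatives at $0$. The innovation $\zeta_t=Z_t+y$ is bounded, and (3) gives
$$\ell_t=\tfrac12(y+F')^2+O(\epsilon_t^3),\qquad\mathbb E\zeta_t=-F'+O(\epsilon_t^2),\qquad\mathbb E\zeta_t^2=1+O(\epsilon_t).\tag{8}$$

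Since $S_t=n_ty+\zeta_t$, up to $O(\epsilon_t^3)$ we have
$$\mathbb E\frac{S_t^2}{2n_t}=\frac{n_ty^2}2-yF'+\frac1{2n_t},\qquad\mathbb EV_t=F-F'^2+\tfrac12F''.$$
Adding these to $\ell_t$ and using (6),
$$\mathbb E\Big[\ell_t+\frac{S_t^2}{2n_t}+V_t\Big]=\frac{S_{t-1}^2}{2n_{t-1}}+V_{t-1}+\frac1{2n_t}+O(\epsilon_t^3).$$
Summing up to $\bar\tau$ yields
$$\mathbb E\Big[\sum_{t\le\bar\tau}\ell_t+\frac{S_{\bar\tau}^2}{2n_{\bar\tau}}\Big]\le\Gamma+O(N^{-\delta}).\tag{9}$$

*Exceptions are rare.* By (2), (5) and (8), for $t\le\bar\tau$ the predictable part of $S_t/n_t$ is at most
$$C\sum_{j\le t}m_j^{-\theta}/n_j\le Cn_t^{-\theta}\le\tfrac12n_t^{-\gamma}$$
in absolute value. For the first inequality, split the sum at $T/2$. The martingale increments are $O(1/n_j)$, so Azuma's inequality gives $\Pr(\tau=t)\le2\exp(-n_t^{6\delta}/C)$. Hence
$$\mathbb E[n_\tau;\ \tau\le T']=O(N^{-\delta}).\tag{10}$$
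After an exception, losses are zero and all balances are $O(n_\tau)$.

*Top-ups are small.* Let $\tilde V_t,\tilde F_t$ correspond to the penalty $G^+/2$. Put $M_t=e^{V_t-\tilde V_t}$ and $K=F_t-\tilde F_t$. For $t\le\bar\tau$, (8) gives, conditionally on the past,
$$\ln\mathbb EM_t=K(0)-K'(0)F'+\tfrac12K''(0)+\tfrac12K'(0)^2+O(\epsilon_t^3).$$
The main terms equal $(F_t+\mathcal DF_t)(0)-(\tilde F_t+\mathcal D\tilde F_t)(0)$. By (6), $\ln\mathbb EM_t=\ln M_{t-1}+O(\epsilon_t^3)$. Thus $\mathbb EM_{\bar\tau}\le CM_0$, and $M_0\le C$ by Lemma A.2.

Now $M_t$ is a weighted average of $e^{G^+/2}$ over continuations of the path. So for every date $a\le\bar\tau$ in $A$,
$$M_{\bar\tau}\ge\exp\big(\tfrac12m_a^\delta-S_a/(2m_a^\theta)\big),\qquad\text{and hence}\qquad S_a^-\le2m_a^\theta e^{-m_a^\delta/2}M_{\bar\tau}.$$
Sum over these dates, and use (10) for dates after $\tau$. This gives $\mathbb EL=O(N^{-\delta})$.

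By (1), $\mathrm{Reg}\le\mathbb E[\sum\ell_t+\omega(S_T)]+C\,\mathbb EL$. Together with (9) and (10), this proves (7). Taking $A=\emptyset$ and $N=N_0$, we also obtain
$$W_n(0)\le\tfrac12\ln n+C.\tag{11}$$

**Step 3 (lower bound).** An arbitrary policy may let the balance grow large, so we truncate the quadratic. Let $\chi$ be the even function with
$$\chi(0)=\chi'(0)=0,\qquad\chi''(y)=\min\{1,(2-|y|)^+\}.$$
Then $\chi(y)\le y^2/2$ and $|\chi'|\le3/2$, and $\chi(y)=\frac32|y|-\frac76$ for $|y|\ge2$. Put
$$\Phi_n(s)=n^{1-2\gamma}\chi(s/n^{1-\gamma}).$$
We show that every policy satisfies
$$\mathbb E\Big[\sum_{t\le T'}\ell_t+\Phi_N(S_{T'})+N^{-\theta}L\Big]\ge\Gamma-CN^{-\delta/2}.\tag{12}$$
We may assume $\mathbb E\sum_{t\le T'}\ell_t\le\Gamma\le\frac32\ln T$, since otherwise (12) is immediate. Lemma A.1(i) and Cauchy–Schwarz then give $\mathbb ES_t^2\le CT\ln T$ for $t\le T'$.

Write $y=s/n^{1-\gamma}$ and $e=|y-\chi'(y)|$. Expanding in $n$,
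$$\Phi_n(s)-\Phi_{n+1}(s)-\tfrac12\Phi_n'(s)^2=n^{-2\gamma}\mathcal R(y)+O\big(n^{-1-2\gamma}(1+e)\big),$$
where $\mathcal R=(1-\gamma)y\chi'-(1-2\gamma)\chi-\frac12\chi'^2$. For $y\ge0$,
$$\mathcal R'=\gamma\chi'(1-\chi'')+(1-\gamma)\chi''(y-\chi')\ge\gamma(1-\chi''),$$
because $\chi'\ge1$ wherever $\chi''<1$. Thus $\mathcal R\ge\gamma e$.

We also have $1-\chi''\le\sqrt{2e}$ and $\sqrt e/n\le\frac\gamma4n^{-2\gamma}e+Cn^{2\gamma-2}$. Hence
$$\Phi_n(s)+\mathcal D\Phi_n(s)\ge\Phi_{n+1}(s)+\frac1{2n}+\frac\gamma2n^{-2\gamma}e-Cn^{-1-6\delta}.\tag{13}$$

Now use the penalty $G^-$. In period $t\le T'$, take $n=n_t$, $s=S_{t-1}$ and $p=\Phi_n'(s)$. Then $|p|\le\frac32\epsilon_t$ and
$$|s/(n+1)-p|\le2n^{-\gamma}e+2n^{-1-\gamma}.$$
By (5),
$$V_t\ge F_t(Z_t+p)-Cm_t^{-\theta}n^{-\gamma}e-C\epsilon_t^3.$$

Apply Lemma A.1(iv) to $f(z)=\Phi_n(s+z)+F_t(z+p)$. The term $pF_t'(0)$ in $f(0)$ cancels the cross term in $-\frac12f'(0)^2$. Using (6) and (13), we get, conditionally on the past,
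$$\mathbb E[\ell_t+\Phi_n(S_t)+V_t]\ge\Phi_{n+1}(S_{t-1})+V_{t-1}+\frac1{2n}+\Big(\frac\gamma2n^{-\gamma}-Cm_t^{-\theta}\Big)n^{-\gamma}e-C\epsilon_t^3-Cn^{-1-6\delta}.$$

For $t\ge T/2$ we have $m_t=n$. The coefficient of $e$ is then nonnegative, since $\theta>\gamma$.

For $t<T/2$, use $e\le y^2$ to get $\mathbb Ee\le CT^{2\gamma-1}\ln T$. The terms containing $e$ therefore contribute at least
$$-CT^{1-\theta}\,T^{-\gamma}\,T^{2\gamma-1}\ln T=-CT^{-\delta}\ln T\ge-CN^{-\delta/2}.$$
Finally,
$$V_{T'}=G^-(S)\le N^{-\theta}L+\sum_{a\in A}e^{-m_a^\delta}.$$
Summing over $t$ proves (12).

**Step 4 (the last periods).** We show that
$$W_n(s)=W_n(0)+\frac{s^2}{2n}+O(n^{-\delta})\qquad\text{for }|s|\le3n^{1-\gamma}=3n^{0.53}.\tag{14}$$
It suffices to prove the following. If $|s|,|s'|\le3n^{0.53}$ and $W_n(s)=O(n^{0.06})$, then
$$W_n(s')\le W_n(s)+\frac{s'^2-s^2}{2n}+O(n^{-\delta}).\tag{15}$$
Indeed, apply (15) first with $s=0$, using (11), and then with $s'=0$.

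Take a policy within $1/n$ of $W_n(s)$, and simulate it on the observed costs and bids. Its expected cost is $w=O(n^{0.06})$. The real policy starts from $s'$ and perturbs the simulated reserves. Let $D$ be the real balance minus the simulated one. Put $n_2=\lceil n^{3/4}\rceil$ and $n_1=n-n_2$.

*The first $n_1$ periods.* Add $uv(c_t)$ to the simulated reserve and clip, where $u=(s-s')/n_1=O(n^{-0.47})$. The simulated final balance has expected absolute value $O(w)$. By Lemma A.1(i),
$$\mathbb E\sum_{t\le n_1}d_t=-s+O(w+\sqrt{n_2w}).$$
By Lemma A.1(iii), the extra expected loss is
$$-us+\tfrac12n_1u^2+O(n^{-0.065})=\frac{s'^2-s^2}{2n}+O(n^{-0.065}).$$

The same lemma shows that the gap at time $n_1$ is $D_1+D_2$, where:

- $D_1$ is a martingale with bounded increments and total conditional variance $O(n^{0.53})$;
- $\mathbb ED_2^2\le C(u^2nw+n^2u^4)=O(n^{0.12})$.

*The last $n_2$ periods.* Measure $D$ in the original money units, and let $e_0=n^{-0.45}$. Call a period *usable* if $c_t\in\mathcal C$ and the simulated reserve is within $\eta'$ of $\rho(c_t)$. In a usable period, add
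$$\operatorname{sgn}(D)\min\{e_0,|D|/(1-\alpha)\}$$
to the simulated reserve. In other periods, copy it. The extra expected loss is $O(e_0\sqrt{n_2w}+n_2e_0^2)=O(n^{-0.045})$.

In a usable period both reserves are at most $c_t/(1-\alpha)$. There are two cases.

- The top bid lies between the reserves. This *jump* has conditional probability $O(e_0)$. It moves $D$ in the direction of zero by at most $1$, possibly overshooting.
- Otherwise $|D|$ does not increase. On the event in Assumption 2.1(3), which has conditional probability at least $\eta$, it falls by $\min\{|D|,(1-\alpha)e_0\}$.

Thus $\lceil|D|\rceil$ never increases. Group the usable periods into blocks of length $\lceil2/(\eta(1-\alpha)e_0)\rceil$. Call a block *successful* if it has no jump and the favorable event occurs in at least an $\eta/2$ fraction of its periods. A successful block reduces $\lceil|D|\rceil$ by at least one, unless it is already zero.

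Given the past, a block has no jump with probability at least $1/C$. It has too few favorable periods with probability $o(1)$. So it succeeds with conditional probability at least $1/C$. For this estimate, continue with fictitious usable periods beyond the horizon.

The expected number of simulated reserves farther than $\eta'$ from $\rho$ is $O(w)$. By the Markov and Hoeffding inequalities, there are at least $n_2/C$ usable periods except with probability $O(n^{-0.69})$. By Azuma's inequality, outside an event $\mathcal E$ of probability $O(n^{-0.69})$ there are at least $M=n^{0.3}/C$ successful blocks within the horizon. The expected final gap is therefore at most
$$\mathbb E(|D_1+D_2|+1-M)^++\mathbb E[(|D_1+D_2|+1)\mathbf 1_{\mathcal E}].$$
The first term is $O(n^{-0.18})$, by Freedman's inequality for $D_1$ and the second moment of $D_2$. The second is $O(n^{-0.08})$ by Cauchy–Schwarz. Since $\omega$ is Lipschitz, (15) and (14) follow.

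We also need the global bound
$$W_n(s)\ge W_n(0)+\Phi_n(s)-O(n^{-\delta})\qquad\text{for all }s.\tag{16}$$
For $|s|\le3n^{1-\gamma}$ this follows from (14). Otherwise let $y=|s|/n^{1-\gamma}>3$ and $p=2n^{-\gamma}\operatorname{sgn}(s)$. For large $n$ we have $\omega(s')\ge ps'$ for all $s'$. Lemma A.1(ii) then gives
$$W_n(s)\ge ps-\tfrac12np^2-Cn|p|^3=n^{6\delta}(2y-2)-o(1)\ge\Phi_n(s)+\tfrac23n^{6\delta}-o(1).$$
Together with (11), this proves (16).

**Step 5 (conclusion).** By (1), every policy has
$$\mathrm{Reg}\ge\mathbb E\Big[\sum_{t\le T'}\ell_t+\lambda_0L+W_N(S_{T'}+L)\Big].$$
Apply (16), the bound $|\Phi_N'|\le\frac32N^{-\gamma}$, and (12). For $N\ge N_0$ we obtain
$$\mathrm{Reg}\ge W_N(0)+\Gamma+\tfrac12\lambda_0\mathbb EL-CN^{-\delta/2}.$$
By (7) and (14), Algorithm 1 has regret at most $W_N(0)+\Gamma+CN^{-\delta}$. This proves Theorem 6.1 and Theorem 3.1(c). It also shows that the optimal regret is
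$$W_N(0)+\tfrac12\ln(T/N)+\ln(1/q(A))+O(N^{-\delta/2}).\tag{17}$$

For $A=\emptyset$ the optimal regret is $W_T(0)$. Then (17) shows that $W_n(0)-\frac12\ln n$ converges at rate $O(n^{-\delta/2})$, which is part (a). Subtracting (17) for the empty calendar from (17) for $A$ gives part (b) when $N\ge N_0$.

If $N<N_0$, delete the dates at distance less than $N_0$ from an end. Increments are bounded, so the total top-up changes by $O(N_0)$ on every path. By Proposition 5.1, $\ln q(A)$ changes by at most $2N_0\ln2$. Part (b) follows after enlarging $C$. ∎

### A.4 Proof of Theorem 4.1

We first note that, for large $n$ and all $s$,
$$\tfrac12\ln n-C\le W_n(s)\le\tfrac12\ln n+C(1+s^2/n).\tag{18}$$
The lower bound follows from (16) and Theorem 3.1(a). For $|s|\ge u_0n/8$, the upper bound follows from (11) and the Lipschitz property.

For smaller $|s|$, use for $\lfloor n/2\rfloor$ periods the constant tilt whose drift is $-s/\lfloor n/2\rfloor$. It exists by continuity and loses $O(s^2/n)$. The resulting balance is a centered sum of bounded i.i.d. variables. Apply (14) in its range, and Hoeffding's inequality with the Lipschitz bound outside it. This proves (18).

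Let $T_1=\lfloor T/2\rfloor$ and $\psi(y)=\min(y,y^2/h)$, with $\psi(y)=y$ when $h=0$. For a large constant $K\ge1$, put
$$R=K\max\{T^{1/3},(Th)^{1/4}\}.$$
For large $T$,
$$T\le R^3,\qquad R\le\sqrt T,\qquad K^3\le R^2\psi(R)/T\le K^4,\qquad R^2\ge K^2h\ln T.\tag{19}$$
By Theorem 3.1(a), it suffices to show that the optimal regret is $\frac12\ln T+\ln(\sqrt T/R)+O(1)$.

Here $L=S_{\nu+h}^-$. By (1), the optimal regret is the infimum of
$$\mathbb E\sum_{t\le\nu}\ell_t+\mathbb E\Big[\sum_{\nu<t\le\nu+h}\ell_t+\lambda_0L\Big]+\mathbb EW_{T-\nu-h}(S_{\nu+h}^+).\tag{20}$$
Let $\bar S_t$ be the balance that a policy produces while no announcement has come. This process is independent of $\nu$ and agrees with $S$ up to time $\nu$.

**Step 1 (lower bound).** Constants in this step do not depend on $K$. By (18), the third term of (20) is at least $\frac12\ln T-C$.

For the second term, condition on the history at $\nu$, with $S_\nu<-R$. Let $p_0\le\lambda_0$ be a small constant and let $0\le p\le p_0$. Then $\lambda_0L\ge-pS_{\nu+h}$. By Lemma A.1(ii), the conditional expected cost is at least $pR-hp^2$. Choosing $p=\min\{p_0,R/2h\}$ makes this at least $\psi(R)/C$. By (19), the second term is at least
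$$\frac{K^3T}{CR^2}\Pr(S_\nu<-R).\tag{21}$$

For the first term, fix a smooth nondecreasing $g$ with $g(y)=y+2$ for $y\ge-1$ and $g(y)=1/2$ for $y\le-2$. Put
$$U(s)=\ln\Big(1+\frac{\sqrt T}{Rg(s/R)}\Big).$$
Then $|U^{(j)}|\le CR^{-j}$ for $j=1,2,3$.

Apply Lemma A.1(iv) in period $t$, multiply by $w_t=\Pr(\nu\ge t)$, and sum. Using $TR^{-3}\le1$ and $|U(\bar S_t)-U(\bar S_{t-1})|\le C$, we get
$$\mathbb E\sum_{t\le\nu}\ell_t\ge U(0)-C+\sum_{t\le T_1}\mathbb E\Big[w_t\,\mathcal DU(\bar S_{t-1})-\frac{U(\bar S_{t-1})}{T_1}\Big].$$
We bound the bracket in two cases.

*Case 1 ($s\ge-R$).* With $y=(s+2R)/\sqrt T$,
$$U(s)=\ln(1+1/y),\qquad\mathcal DU(s)=\frac1{Ty(1+y)^2}.$$
The bracket is at least $-\frac CT(1+\ln(1/w_t))$. For $y\ge1$ this holds because $U\le\ln2$. For $y\le1$ it follows from $\ln(2/y)-a/y\le\ln(2/a)$, with $a=w_tT_1/4T$. Since $w_t=(T_1-t+1)/T_1$, these bounds sum to $-O(1)$.

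*Case 2 ($s<-R$).* Here $\mathcal DU\ge-CR^{-2}$ and $U/T_1\le C/(R\sqrt T)\le CR^{-2}$.

Combining the cases,
$$\mathbb E\sum_{t\le\nu}\ell_t\ge\ln\frac{\sqrt T}R-C-\frac{CT}{R^2}\Pr(S_\nu<-R).$$
For $K$ large, (21) absorbs the last term. This proves the lower bound.

**Step 2 (upper bound).** Fix $K$ large. Constants may now depend on it. Let $g$ now be smooth and increasing, with $g(y)=e^y$ for $y\le0$ and $g(y)=y$ for $y\ge2$. Put $U(s)=-\ln g(s/R)$, so again $|U^{(j)}|\le CR^{-j}$ for $j=1,2,3$.

*Before the announcement.* Use the tilt $-U'(S_{t-1})$. Its drift $d$ is nonnegative and satisfies $sd\le C$ at every balance $s$. Hence
$$\mathbb E\bar S_t^2\le CT.\tag{22}$$

To bound the time spent at low balances, put $H(y)=((3-y)^+)^2$ and
$$\Lambda(y)=\int_y^\infty\frac2{g(a)^2}\int_{-\infty}^ag(b)^2H(b)\,db\,da.$$
This function is finite and nonnegative, and it solves
$$\tfrac12\Lambda''+(g'/g)\Lambda'=-H.$$
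The integral formula bounds $|\Lambda'|$ by $C(1+H)$. The equation then gives the same bound for $\Lambda''$ and $\Lambda'''$.

By (3), the expected one-step change of $\Lambda(\bar S/R)$ is $-HR^{-2}+O((1+H)R^{-3})$. Sum over $T_1+1$ steps of the feedback rule and use $T\le R^3$. This gives
$$\sum_{t=0}^{T_1}\mathbb EH(\bar S_t/R)\le CR^2.\tag{23}$$

We have $\mathcal DU=-g''/(2gR^2)\le CH/R^2$. By Lemma A.1(iv), (23), Jensen's inequality and (22),
$$\mathbb E\sum_{t\le\nu}\ell_t\le\mathbb E\ln g(S_\nu/R)+C\le\ln\frac{\sqrt T}R+C.$$

*During the notice period.* Let $y=(R-S_\nu)^+$. If $0<y\le u_0h/2$, use the constant tilt $2y/h$. Its total drift lies between $y$ and $4y$, and its total loss is $O(y^2/h)=O(\psi(y))$. Otherwise use tilt $0$, and note that $y\le C\psi(y)$.

In both cases, the loss plus $\lambda_0L$ is at most
$$C\psi(y)+C(R+X)^-,$$
where, given the history at $\nu$, $X$ is a sum of $h$ bounded centered i.i.d. variables. By Hoeffding's inequality and (19), $\mathbb E(R+X)^-\le CT\cdot T^{-K^2/C}\le C$. The constant in this exponent does not depend on $K$.

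Also $\psi(y)\le\psi(R)H(S_\nu/R)$. By (23) and (19),
$$\mathbb E\psi(y)\le C\psi(R)R^2/T\le C.$$
The second term of (20) is thus $O(1)$.

*After the settlement.* By (22) and the drift bound above, $\mathbb ES_{\nu+h}^2\le CT$. By (18), the third term of (20) is at most $\frac12\ln T+C$. The three bounds together match Step 1. ∎

### A.5 Proof of Proposition 5.2

We use the original units. Under the reserves $\rho$ we have $\mathbb EZ=0$ and $\mathbb E[x-k]=\phi(\mu^*)$.

PREFIX uses these reserves and pays at least
$$\max\{k_t,(1-\mu^*)k_t+\mu^*(1-\alpha)x_t\}=k_t+\mu^*Z_t^-.$$
Its regret is at least $T\mu^*\mathbb EZ^-$, and $\mathbb EZ^->0$.

Any feasible policy with reserves $\rho$ has regret at least $\mathbb ES_T^-$. This is $\Omega(\sqrt T)$ by the central limit theorem. REFUND uses these reserves.

HYBRID uses the reserve $\max\{\min\{c/(1-\alpha),\rho\},r^*(0)\}$, where $r^*(0)$ maximizes expected revenue. Optimal reserves are nondecreasing in the cost [3], so $\rho\ge r^*(0)$. For a constant cost, Appendix A.1 gives $\rho<c/(1-\alpha)$. The HYBRID reserve therefore equals $\rho$. ∎
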